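# Reparameterized Complex-valued Neurons Learn Real- and Complex-valued Neurons at Linear Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex-valued neuron with a reparameterized phase is known to learn a real-valued neuron at a linear rate and certain complex-valued neurons at rate $O(t^{-1})$. These guarantees concern one complex input coordinate and a small set of initializations. We analyze gradient descent on the expected square loss globally, for $d$ complex input coordinates. For a real-valued target and every $d\ge2$, we prove linear convergence with probability one. For a complex-valued target with any phase $\beta\in(0,\pi/2)$, we prove that a sufficiently flat reparameterization attains the rate $O(t^{-1})$ with probability arbitrarily close to one when $d\ge2$. When $d=1$, the probability is arbitrarily close to the optimal value $1/2+\beta/\pi$. We then improve $O(t^{-1})$ to a linear rate by giving the norm of the weight its own step size. All constants are independent of the dimension.

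**Keywords:** Complex-valued Neuron, Global Convergence, Gradient Descent, Reparameterization, Linear Rate

## 1. Introduction

Complex-valued neural networks (CVNNs) compute with both amplitudes and phases, which makes them natural models for audio, radar, and related signals (Trabelsi et al., 2018; Lee et al., 2022). Learning one neuron with another is the simplest setting in which to ask how a trainable phase affects optimization.

Wu et al. (2023) showed that the phase lets a complex-valued neuron learn more than a real-valued neuron, at the price of slower convergence. Wu et al. (2026) removed this price by reparameterizing the phase. Their main theorems give a linear rate for real-valued targets and the rate $O(t^{-1})$ for complex-valued targets with phase in $[7\pi/20,2\pi/5]$. To our knowledge, these are the best available rates. Both theorems assume one complex input coordinate, and their guaranteed success probabilities are below $10^{-3}$ and $10^{-6}$. Those authors leave higher dimensions and high-probability convergence open. We address two questions.

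*Does gradient descent succeed from a typical initialization in every dimension?*

*Can a complex-valued target also be learned at a linear rate?*

Table 1 compares our answers with the earlier results. There, $\varepsilon>0$ is arbitrary, $\beta$ is the target phase, and
$$P_d=1\quad\text{for } d\ge2,\qquad P_1=\tfrac12+\tfrac\beta\pi .$$

**Table 1:** Guarantees for a reparameterized complex-valued neuron.

| Target | Result | Dimension | Guaranteed probability | Loss |
|---|---|---|---|---|
| Real | Wu et al. (2026), Theorem 7 | $d=1$ | below $10^{-3}$ | $O(\mathrm e^{-ct})$ |
| Real | Theorem 1 | all $d$ | $1$ if $d\ge2$; $1/2$ if $d=1$ | $O(\mathrm e^{-ct})$ |
| Complex, $\beta\in[\frac{7\pi}{20},\frac{2\pi}5]$ | Wu et al. (2026), Theorem 8 | $d=1$ | below $10^{-6}$ | $O(t^{-1})$ |
| Complex, $\beta\in(0,\frac\pi2)$ | Theorem 2 | all $d$ | $P_d-\varepsilon$ | $O(t^{-1})$; $O(t^{-2})$ at a prescribed horizon |
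| Complex, $\beta\in(0,\frac\pi2)$ | Theorem 3 (two step sizes) | all $d$ | $P_d-\varepsilon$ | $O(\mathrm e^{-ct})$ |

- **Real-valued neurons are learned almost surely.** Gradient descent converges linearly from every initial weight outside the complex line spanned by the target, whatever the initial phase (Theorem 1).

- **Every complex-valued neuron is learned with nearly optimal probability.** The algorithm of Wu et al. (2026), suitably tuned, works for all target phases and dimensions (Theorem 2). In their setting, the guaranteed probability rises to at least $0.85-\varepsilon$.

- **Complex-valued neurons can be learned at a linear rate.** It suffices to keep the step size of the norm constant while decreasing that of the direction and the phase (Theorem 3).

Sections 2 and 3 give the background and the setting. Sections 4 and 5 treat real-valued and complex-valued targets, and Section 6 lists the remaining questions. The appendices contain the proofs.

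## 2. Related Works

**Complex-valued Neural Networks.** The zReLU activation is due to Guberman (2016), and universal approximation by CVNNs was characterized by Voigtlaender (2023). Our model and the reparameterization with exponent $2/3$ come from Wu et al. (2023, 2026), as does the closed form of the loss for $d=1$. They also prove that no finite two-layer ReLU network without biases represents a non-degenerate complex-valued neuron when $d=1$. Their convergence proofs require the initialization to lie in an invariant region near the target. We also use an invariant region, and we prove that typical trajectories reach it.

**Neuron Learning.** For a ReLU neuron and spherically symmetric inputs, Yehudai and Shamir (2020) obtain linear convergence with high probability by showing that the angle to the target decreases. Brutzkus and Globerson (2017) use a similar monotonicity. Our Lemma 5(c) extends this principle to the discontinuous zReLU activation with arbitrary, unequal phases.

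**Non-smooth Optimization.** Geometrically decreasing step sizes give linear rates for sharp convex functions (Goffin, 1977) and, locally, for sharp weakly convex functions (Davis et al., 2018). Step 3 of our Lemma 9 adapts the induction in Theorem 5.1 of the latter work. These results do not apply directly, because our loss is only quadratic in the norm of the weight. Treating norm and direction separately is the idea behind weight normalization (Salimans and Kingma, 2016), and Kohler et al. (2019) use it to obtain linear rates for smooth losses.

## 3. Preliminaries

**Notations.** We identify $\mathbb R^{2d}$ with $\mathbb C^d$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. The input is $x\sim\mathcal N(0,\mathbf I_{2d})$, and $z_w=\sum_{j=1}^d w_j\overline{x_j}\in\mathbb C$, so that $\operatorname{Re}z_w=\langle w,x\rangle$. The target weight $v$ has norm one, and $y=z_v$. The component of $w$ orthogonal to both $v$ and $\mathrm iv$ is $w^\perp$. For $w\ne0$, we put
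$$r=\|w\|,\qquad u=w/r,\qquad \rho=\|u-v\| .$$
We write $\mathbb I$ for an indicator and $(s)_+=\max\{s,0\}$.

**Learning a Single Neuron.** Let $\sigma_\psi(z)=\operatorname{Re}(z)\,\mathbb I(|\arg z|\le\psi)$. For a target with phase $\beta\in(0,\pi/2]$, the loss is
$$L(w,\psi)=\tfrac12\mathbb E\big[(\sigma_\psi(z_w)-\sigma_\beta(y))^2\big].$$
The case $\beta=\pi/2$ is the real-valued neuron $(\langle v,x\rangle)_+$. The phase error is $\Delta=\psi-\beta$. By homogeneity, every spherically symmetric input with identity covariance gives the same loss.

**Reparameterization.** Following Wu et al. (2026), we train $\phi\in\mathbb R$ and set
$$\psi=\Psi(a\phi),\qquad \Psi(q)=\tfrac\pi2\big(1-|g(q)|^{2/3}\big). \tag{1}$$
The slope $a>0$ is their $a_1$. Throughout, $g:\mathbb R\to(-1,1)$ is a fixed odd $C^1$ bijection with
$$g'(0)=1,\qquad 0<g'\le1-g^2 . \tag{2}$$
Examples are $\tanh q$ and $\frac2\pi\arctan\frac{\pi q}2$.

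**Learning Algorithm and Initialization.** Random initialization means $w_0\sim\mathcal N(0,\mathbf I_{2d}/d)$ and $\phi_0\sim\mathcal N(0,1)$. For $d=1$, this is the initialization of Wu et al. (2026). The update is
$$w_{t+1}=w_t-\big[\eta_t(\mathbf I-u_tu_t^\top)+\mu_tu_tu_t^\top\big]\nabla_wL,\qquad \phi_{t+1}=\phi_t-\eta_t\nabla_\phi L . \tag{3}$$
*Gradient descent* means $\mu_t=\eta_t$, and only Theorem 3 uses another choice. At a point of non-differentiability, we use the limit of nearby gradients specified in Appendix A. We abbreviate $q_t=a\phi_t$, $\psi_t=\Psi(q_t)$, and $L_t=L(w_t,\psi_t)$.

## 4. Real-valued Neurons Are Learned Almost Surely

We begin with the target $(\langle v,x\rangle)_+$ and a constant step size.

**Theorem 1** *Let $\beta=\pi/2$ and $a\in(0,1/2]$. For every $B\ge2$, there is $T=T(B,g,a)$ with the following property. Let $d\ge1$, $\|w_0\|\le B$, and $|\phi_0|\le B$, and suppose that $\langle w_0,v\rangle>0$ or $\|w_0^\perp\|\ge1/B$. Then gradient descent with any step size $\eta\in(0,2)$ satisfies*
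$$L_t\le\Big(1-\frac{a^2\eta}{16}\Big)^{2(t-T/\eta)}\qquad\text{for all } t\ge T/\eta . \tag{4}$$
*Under random initialization, the following hold.*

1. *If $d\ge2$, then (4) holds with probability at least $1-6/B^2$. In particular, it holds almost surely for some finite $T$.*
2. *If $d=1$, then (4) holds for some finite $T$ with probability at least $1/2$. This probability tends to one as $a\to0$.*

Neither the rate nor the waiting time $T/\eta$ depends on $d$. For the slopes $a\le1/12$ allowed by Wu et al. (2026, Theorem 7), the contraction factor in (4) is smaller than their factor $1-a^4\pi^2\eta/2$.

Two hypotheses differ from theirs. Their local theorem permits periodic maps such as the sine, which (2) excludes. It is also stated for $\eta<4$. However, the gradient in their Eq. (67) is half the gradient of their Eq. (7), so that range corresponds to our $\eta<2$.

**Challenges.** In general the loss depends on four real input coordinates, so the planar formula does not apply. Moreover, the weight moves at a speed proportional to the phase. A poor initial weight drives the phase toward zero and could freeze the dynamics.

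The proof rests on a reduction to the plane. Averaging over a common rotation of $z_w$ and $y$ expresses the correlation of the two neurons as an average of planar correlations. This shows that the correlation is unchanged when the two phases are exchanged, and that the tangential part of the negative gradient never points away from $v$. Together, these facts make each weight update a convex combination that contracts toward $v$ on the half-space $\langle w,v\rangle>0$. The component $w^\perp$ supplies the drift needed to enter this half-space, and (2) prevents the phase from vanishing in the meantime. Appendix B gives the details.

## 5. Every Complex-valued Neuron Can Be Learned at a Linear Rate

Subsection 5.1 proves global convergence of gradient descent for complex-valued targets, and Subsection 5.2 accelerates it. Fix $b\in(0,\pi/4]$ and $\varepsilon\in(0,1)$. The results hold uniformly over
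$$d\ge1,\qquad \beta\in[b,\pi/2-b].$$
Thus every non-degenerate phase is covered, and tuning requires only the margin $b$.

### 5.1 Learning with One Step Size

**Theorem 2** *There is $a_0=a_0(b,\varepsilon,g)>0$ such that, for every $a\in(0,a_0]$, there are $\bar\eta,T>0$ and $\lambda\in(0,1)$ with the following property. Let $0<c_1\le\bar\eta$ and $c_2\ge T$. With probability at least $P_d-\varepsilon$ over the random initialization, both statements below hold.*

1. *Gradient descent with $\eta_t=\min\{c_1,c_2/t\}$ satisfies $L_t\le C/t$ for all $t\ge c_2/c_1$.*
2. *For any horizon $n\ge2c_2/c_1$, use these step sizes up to $t=\lceil n/2\rceil$ and set $\eta_{t+1}=(1-\lambda)\eta_t$ afterwards. Then $L_n\le C/n^2$.*

*The constants $\bar\eta,T,\lambda$ depend only on $(b,\varepsilon,g,a)$, and $C$ depends in addition on $(c_1,c_2)$.*

The first statement uses the algorithm and the form of step sizes in Wu et al. (2026, Theorem 8). Unlike that theorem, it requires a small slope.

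The value $P_1$ is optimal. Suppose that $d=1$ and the angle between $w_0$ and $v$ exceeds $\pi/2+\beta$, which has probability $1-P_1$. The two neurons then have disjoint supports for every $\psi$. Hence $w_t$ remains a positive multiple of $w_0$ for all step sizes below $2$, and $L_t\ge\frac12\mathbb E\sigma_\beta(y)^2$ forever. Theorem 2 shows that this obstruction disappears once $d\ge2$.

**Challenges.** The loss has a spurious stationary point at $\psi=\pi/2$, namely the best ReLU approximation of the target. The phase gradient can point toward it while the weight is misaligned. The loss is also non-smooth at its minimum.

The proof has three stages. In Stage I, the small slope keeps the phase near $\pi/2$ while the argument of Theorem 1 aligns the weight. At the end of this stage, $\rho^2\le a$, whereas $\pi/2-\psi$ is still of order $a^{2/3}$. This separation gives the phase gradient the correct sign. In Stage II, the phase therefore travels to a neighborhood of $\beta$. In Stage III, a sharpness inequality keeps $\rho+|\Delta|$ within a constant multiple of the current step size. Appendix C gives the details.

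### 5.2 Learning with a Separate Step Size for the Norm

The direction and phase errors are controlled by the current step size, which favors fast decay. The norm error contracts according to the sum of the step sizes, which favors slow decay. The update (3) can meet both needs at an extra cost of one inner product per iteration.

**Theorem 3** *Let $a,\bar\eta,T,\lambda$ be as in Theorem 2, let $\eta\in(0,\bar\eta]$, and put $t_0=\lceil T/\eta\rceil$. Run (3) from random initialization with*
$$\mu_t=\eta,\qquad \eta_t=\eta(1-\lambda)^{(t-t_0)_+}.$$
*There are $c,C>0$, depending only on $(b,\varepsilon,g,a)$, such that*
$$\Pr\big[L_t\le C\mathrm e^{-c\eta t}\ \text{ for all } t\ge t_0\big]\ge P_d-\varepsilon .$$

The schedule is fixed in advance and uses neither restarts nor loss values.

**Summary.** In every dimension, a reparameterized complex-valued neuron learns both kinds of target at a linear rate. For complex-valued targets, the guaranteed number of iterations to reach loss $\delta$ falls from $O(1/\delta)$ to $O(\delta^{-1/2})$ with one step size, and to $O(\log(1/\delta))$ with two.

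## 6. Conclusions and Prospects

We have extended the learning guarantees for reparameterized complex-valued neurons to all dimensions, all target phases, and typical initializations, and obtained a linear rate for complex-valued targets. The constants in Theorems 2 and 3 are not optimized. We have not determined the success probability for complex-valued targets at a large slope, or the best rate attainable with one step size. Bias terms, finite samples, and networks with several neurons also remain open.

## Appendix A. Useful Lemmas

Define
$$S(\psi)=\mathbb E\sigma_\psi(y)^2=\frac{\psi+\sin\psi\cos\psi}\pi .$$
Then $S'(\psi)=\frac2\pi\cos^2\psi$ and $\psi/\pi\le S(\psi)\le1/2$. Let
$$F(w,\psi)=\mathbb E[\sigma_\psi(z_w)\sigma_\beta(y)],\qquad K=F(u,\psi),\qquad G=\nabla_wF .$$
By homogeneity,
$$L=\tfrac12S(\psi)r^2-rK+\tfrac12S(\beta),\qquad \nabla_wL=S(\psi)w-G,\qquad \partial_\psi L=\frac{r^2\cos^2\psi}\pi-r\,\partial_\psi K . \tag{5}$$

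For $\gamma\in[-\pi,\pi]$, put $I=[-\psi,\psi]\cap[\gamma-\beta,\gamma+\beta]$ and
$$\Gamma(\gamma)=\frac1\pi\int_I\cos\alpha\,\cos(\alpha-\gamma)\,\mathrm d\alpha .$$
This is the planar correlation computed by Wu et al. (2026, Lemma 10). It is nonnegative, even, and Lipschitz in $(\gamma,\psi)$. The substitution $\alpha\mapsto\gamma-\alpha$ shows that it is symmetric in $\psi$ and $\beta$.

Call $\gamma$ *nested* if $|\gamma|\le|\Delta|$, *crossing* if $|\Delta|<|\gamma|<\psi+\beta$, and *disjoint* otherwise. Let $\Gamma'=\partial_\gamma\Gamma$ and $D=\partial_\psi\Gamma$. At the boundary of a regime, these derivatives are taken within the regime to which $\gamma$ belongs. At $\gamma=\Delta=0$, we take $\Gamma'=D=0$. Finally, put $N=\Gamma\cos\gamma-\Gamma'\sin\gamma$.

**Lemma 4** *The following hold.*

*(a) For nested $\gamma$, we have $\Gamma=S(\min\{\psi,\beta\})\cos\gamma$ and $D=S'(\psi)\cos\gamma\,\mathbb I(\Delta<0)$. For crossing $\gamma$, we have $D=\frac1\pi\cos\psi\cos(|\gamma|-\psi)$. For disjoint $\gamma$, we have $\Gamma=\Gamma'=D=0$. In particular, $0\le D\le\frac2\pi\cos\psi$.*

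*(b) We always have $N\ge\Gamma$. For crossing $\gamma$,*
$$N-\Gamma\ge\frac{\sin|\gamma|}{2\pi}\big[\cos\beta\cos(|\gamma|-\beta)+\cos\psi\cos(|\gamma|-\psi)\big].$$

*(c) We have $|\Gamma+\mathrm i\Gamma'|\le1$. Replacing $\psi$ by $\pi/2$ changes $\Gamma+\mathrm i\Gamma'$ by at most $\pi/2-\psi$.*

**Proof.** We may assume $\gamma\ge0$. In the nested case, $I$ is the shorter of the two intervals. In the crossing case, $I=[\gamma-\beta,\psi]$. This gives (a). It also gives $N=S(\min\{\psi,\beta\})\ge\Gamma$ in the nested case.

In the crossing case, differentiation followed by integration by parts yields
$$\begin{aligned}\pi\Gamma'&=\int_I\cos\alpha\sin(\alpha-\gamma)\,\mathrm d\alpha-\cos\beta\cos(\gamma-\beta)\\&=-\int_I\sin\alpha\cos(\alpha-\gamma)\,\mathrm d\alpha-\cos\psi\cos(\gamma-\psi).\end{aligned}$$
These two expressions give, respectively,
$$\begin{aligned}\pi N&=\int_I\cos^2\alpha\,\mathrm d\alpha+\cos\beta\cos(\gamma-\beta)\sin\gamma\\&=\int_I\cos^2(\alpha-\gamma)\,\mathrm d\alpha+\cos\psi\cos(\gamma-\psi)\sin\gamma .\end{aligned}$$
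The average of the two integrals is at least $\pi\Gamma$. The boundary terms are nonnegative because $|\gamma-\beta|\le\psi$ and $|\gamma-\psi|\le\beta$. This proves (b).

For (c), write
$$\pi(\Gamma+\mathrm i\Gamma')=\int_I\mathrm e^{-\mathrm i\alpha}\cos(\alpha-\gamma)\,\mathrm d\alpha-\mathrm i\,\vartheta\cos\psi .$$
Here $\vartheta=\cos(\gamma-\psi)$ in the crossing case, $\vartheta=2\sin\psi\sin\gamma\le\sin2\psi$ in the nested case with $\Delta<0$, and $\vartheta=0$ otherwise. Thus $|\vartheta|\le1$. The integral has modulus at most $2$. Replacing $\psi$ by $\pi/2$ enlarges $I$ by length at most $\pi-2\psi$. Both claims follow from $\cos\psi\le\min\{1,\pi/2-\psi\}$ and $3<\pi$. □

We now pass to dimension $d$. Let $\gamma=\arg(z_u/y)$. The rotation $x\mapsto\mathrm e^{-\mathrm i\alpha}x$ preserves the law of $x$ and multiplies both $z_w$ and $y$ by $\mathrm e^{\mathrm i\alpha}$. Averaging over $\alpha$ gives
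$$F(w,\psi)=\tfrac12\mathbb E\big[|z_w||y|\,\Gamma(\gamma)\big]. \tag{6}$$
In particular, $F$ is symmetric in $\psi$ and $\beta$.

Define $\mathbb E^*[\,\cdot\,]=\frac12\mathbb E[|y|^2\,\cdot\,]$, which is an expectation because $\mathbb E|y|^2=2$. Then $F=\mathbb E^*f(z_w/y)$ with $f(\zeta)=|\zeta|\Gamma(\arg\zeta)$. The function $f$ is $1$-Lipschitz, with gradient $\mathrm e^{\mathrm i\gamma}(\Gamma+\mathrm i\Gamma')$ at argument $\gamma$. Dominated convergence gives, for any vector $e$,
$$\langle G,e\rangle=\mathbb E^*\operatorname{Re}\big[\mathrm e^{-\mathrm i\gamma}(\Gamma-\mathrm i\Gamma')\,z_e/y\big],\qquad \partial_\psi K=\tfrac12\mathbb E\big[|z_u||y|D\big]. \tag{7}$$
Indeed, $\gamma$ has a density if $w^\perp\ne0$ and is constant otherwise. So differentiability can fail only if $w=0$, or if $w^\perp=0$ and $\gamma$ is a boundary angle. In the latter case we define the gradient by (7). At $w=0$, we set $G=0$ and $\partial_\psi L=0$.

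**Lemma 5** *Let $w\ne0$ and $J=\langle G-Ku,v\rangle$. The following hold.*

*(a) $\langle G,u\rangle=K$, $\|G\|\le1$, and $|K-S(\min\{\psi,\beta\})|\le\rho$.*

*(b) $\|G(w,\psi)-G(w,\pi/2)\|\le\pi/2-\psi$.*

*(c) $\langle G,v-u\rangle\ge\mathbb E^*[N-\Gamma]\ge0$. Consequently, $J\ge\mathbb E^*[N-\Gamma]+K\rho^2/2$.*

*(d) $0\le\partial_\psi K\le\frac2\pi\cos\psi$, $|\partial_\psi K-\mathbb E^*D|\le\frac1\pi\rho^2\cos\psi$, and $\mathbb E^*\gamma^2\le\pi^2\rho^2$.*

**Proof.** Cauchy–Schwarz gives $\mathbb E^*|z_e/y|\le\|e\|$. Hence (a) and (b) follow from (7), Lemma 4(c), and $F(v,\psi)=\Gamma(0)$.

The pairs $(z_u,y)$ and $(\overline y,\overline{z_u})$ are circularly symmetric Gaussian vectors with the same covariance. Therefore $(|z_u|,|y|,\gamma)$ and $(|y|,|z_u|,\gamma)$ have the same law. For bounded $H\ge0$, it follows that
$$\mathbb E^*H(\gamma)-\tfrac12\mathbb E\big[|z_u||y|H(\gamma)\big]=\tfrac14\mathbb E\big[(|z_u|-|y|)^2H(\gamma)\big]\in\big[0,\tfrac12\rho^2\sup H\big], \tag{8}$$
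where we used $\mathbb E|z_u-y|^2=2\rho^2$.

Taking $H=\Gamma$ gives $K\le\mathbb E^*\Gamma$, while (7) gives $\langle G,v\rangle=\mathbb E^*N$. Lemma 4(b) and $1-\langle u,v\rangle=\rho^2/2$ now prove (c).

The first two claims of (d) follow from (7), (8), and Lemma 4(a). The last follows from $|\arg\zeta|\le\pi|\zeta-1|$ and $\mathbb E^*|z_u/y-1|^2=\rho^2$. □

Finally, we record the phase update. With $g$ and $g'$ evaluated at $q_t\ne0$,
$$q_{t+1}=q_t+\tfrac\pi3\eta_ta^2\operatorname{sgn}(q_t)\,|g|^{-1/3}g'\,\partial_\psi L,\qquad |g|^{2/3}\le\cos\psi_t\le\tfrac\pi2|g|^{2/3}. \tag{9}$$
If $r_t\le R$ and $R\ge1$, then (5) and Lemma 5(d) give $|\partial_\psi L|\le\frac2\pi R^2\cos\psi_t\le R^2|g|^{2/3}$. In particular, $\nabla_\phi L=0$ at $\phi=0$. Since $g'\le1-g^2\le3(1-|g|^{2/3})\le6S(\psi_t)$, we obtain
$$|q_{t+1}-q_t|\le2\pi a^2R^2\,\eta_tS(\psi_t). \tag{10}$$

## Appendix B. Proof of Theorem 1

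The main argument comes first, and its lemmas follow in Subsections B.1 and B.2. For $\chi\in(0,\pi/2]$, let $Q_\chi$ be the probability measure with density $\sigma_\chi(y)^2/S(\chi)$ relative to the law of $x$. Define
$$M_\chi(w)=\frac{\mathbb E[\sigma_\chi(y)\,\mathbb I(\langle w,x\rangle>0)\,x]}{S(\chi)} .$$
If $\{\psi,\beta\}=\{\chi,\pi/2\}$, the symmetry of (6) gives $F=\mathbb E[\sigma_\chi(y)(\langle w,x\rangle)_+]$. This expression is $C^1$ for $w\ne0$. Hence
$$G(w,\psi)=S(\psi)M_\psi(w)\ \text{ if }\beta=\tfrac\pi2,\qquad G(w,\tfrac\pi2)=S(\beta)M_\beta(w)\ \text{ for every }\beta . \tag{11}$$

**Proof of Theorem 1.** Put $h_t=\eta S(\psi_t)\in(0,1)$, $\tau_t=\sum_{j<t}h_j$, and $\delta_t=\|w_t-v\|$. By (11),
$$w_{t+1}=(1-h_t)w_t+h_tM_{\psi_t}(w_t).$$
Lemma 8 applies with $\nu=0$ and $R=R(B)$. Implied constants below depend only on $(B,g,a)$.

**Step 1: the weight approaches $v$.** Choose $\bar q\in(0,1/4]$ such that $g'\ge1/2$ on $[-\bar q,\bar q]$, and let $\bar\tau=6\log(R^2/\bar q)$. Since $\|M_\chi\|\le1$, we always have $r_t\le R$. Thus (10) gives
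$$|q_t|\le aB+2\pi a^2R^2\tau_t . \tag{12}$$
Consequently, $h_t/\eta$ is bounded below by a positive constant while $\tau_t\le\bar\tau$. The first index $t_1$ with $\tau_{t_1}\ge\bar\tau$ therefore satisfies $t_1=O(1/\eta)$ and $|q_{t_1}|=O(1)$. By Lemma 8, $\langle w_t,v\rangle>0$ and $\delta_t\le\bar q$ for all $t\ge t_1$.

**Step 2: the phase approaches $\pi/2$.** For $t\ge t_1$, Lemma 7 gives $|q_{t+1}|\le\max\{|q_t|,\bar q\}$. The function $g'|g|$ is bounded below on compact sets avoiding zero. So, while $|q_t|>\bar q$, each step either reduces $|q_t|$ by a constant multiple of $\eta$ or brings it below $\bar q$. There is thus $t_2=O(1/\eta)$, with $t_2\ge t_1$, such that $|q_t|\le\bar q$ for all $t\ge t_2$.

**Step 3: both errors contract.** For $t\ge t_2$, we have $g'(q_t)|g(q_t)|\ge|q_t|/4$ and $S(\psi_t)\ge(1-4^{-2/3})/2\ge3/10$. Lemmas 6(b) and 7 yield
$$\delta_{t+1}\le\Big(1-\frac\eta{20}\Big)\delta_t,\qquad |q_{t+1}|\le\max\Big\{\Big(1-\frac{a^2\eta}{16}\Big)|q_t|,\ 0.9\,\delta_t\Big\}.$$
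Hence $\max\{\delta_t,|q_t|\}$ contracts by the factor $1-a^2\eta/16$. Moreover,
$$\tfrac12-S(\psi)\le\tfrac2{3\pi}\big(\tfrac\pi2-\psi\big)^3\le\tfrac{\pi^2}{12}q^2 .$$
Eq. (13) below now gives $L_t\le\delta_t^2/4+\pi^2q_t^2/24\le\max\{\delta_t,|q_t|\}^2$. This proves (4).

**Step 4: random initialization.** Markov's inequality gives $\Pr[\|w_0\|>B]\le2/B^2$ and $\Pr[|\phi_0|>B]\le1/B^2$.

For $d\ge2$, the variable $X=d\|w_0^\perp\|^2$ is chi-square with $2d-2\ge d$ degrees of freedom. The Chernoff bound $\Pr[X\le(2d-2)s]\le(\mathrm es)^{d-1}$, valid for $s\in(0,1]$, gives $\Pr[\|w_0^\perp\|<1/B]\le\mathrm e/B^2$. A union bound proves the first statement.

For $d=1$, the event $\langle w_0,v\rangle>0$ has probability $1/2$. Now suppose only that $\|w_0\|\le B$, $|\phi_0|\le B$, and $\langle w_0,e\rangle\ge1/B$ for one of $e=\pm\mathrm iv$. Take $k=2B^2$. By continuity, there is $R\ge2B$ such that $Q_\chi(\langle e,x\rangle>k\langle v,x\rangle)\ge4/R$ for all $\chi$ near $\pi/2$. For small $a$, (12) keeps $\psi_t$ in this neighborhood while $\tau_t\le3\log R$. Hence Lemma 8 and Steps 1–3 apply. The probability of the assumed event tends to one as $B\to\infty$, which proves the second statement. □

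### B.1 Optimization Behaviors

Call a unit vector $e$ *admissible* if $e=\pm\mathrm iv$ or $e=e^\perp$.

**Lemma 6** *Let $M=M_\chi(w)$. The following hold.*

*(a) $\|M\|\le1$.*

*(b) If $\langle w,v\rangle>0$, then $\langle M,v\rangle\ge1/2$ and $\|M-v\|\le\frac56\|w-v\|$.*

*(c) If $e$ is admissible, $\langle w,e\rangle>0$, and $\langle w,v\rangle\ge-k\langle w,e\rangle$, then*
$$\langle M,e\rangle\ge0,\qquad \langle M,v\rangle\ge\tfrac12Q_\chi\big(\langle e,x\rangle>k\langle v,x\rangle\big).$$

**Proof.** For admissible $e$, consider two maps on $x$. The first negates its component along $e$. The second negates its component orthogonal to both $v$ and $e$. Each preserves the law of $x$ and either fixes or conjugates $y$, so each preserves $\sigma_\chi(y)$ and $Q_\chi$. Their composition negates the component orthogonal to $v$, which shows that $\mathbb E[\sigma_\chi(y)x]=S(\chi)v$.

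Let $P=\langle M,v\rangle=Q_\chi(\langle w,x\rangle>0)$. In an orthonormal basis starting with $v$ and $\mathrm iv$, the matrix $\mathbb E[xx^\top\mathbb I(|\arg y|\le\chi)]$ is diagonal. Its entries are $S(\chi)$, $(\chi-\sin\chi\cos\chi)/\pi$, and $\chi/\pi$, all at most $S(\chi)$. Apply Cauchy–Schwarz to each one-dimensional projection of $M$ and of
$$v-M=\mathbb E[\sigma_\chi(y)\mathbb I(\langle w,x\rangle\le0)x]/S(\chi).$$
This gives $\|M\|^2\le P$ and $\|M-v\|^2\le1-P$, and proves (a).

For (b), let $c=\langle u,v\rangle>0$. Since $\langle v,x\rangle>0$ almost surely under $Q_\chi$, the composed symmetry gives $P\ge1/2$. Lemma 5(c) and (11) give
$$P\ge\langle M,u\rangle=\mathbb E[\sigma_\chi(y)(\langle u,x\rangle)_+]/S(\chi)\ge c .$$
Therefore
$$\|M-v\|^2\le\min\{\tfrac12,1-c\}\le\tfrac23(1-c^2)\le\tfrac23\|w-v\|^2,$$
and $\sqrt{2/3}\le5/6$.

For (c), the indicator $\mathbb I(\langle w,x\rangle>0)$ is nondecreasing in $\langle e,x\rangle$. Pairing $x$ with its image under the first map gives $\langle M,e\rangle\ge0$. On the event $\langle e,x\rangle>k\langle v,x\rangle$, the contribution of the directions $v$ and $e$ to $\langle w,x\rangle$ is positive. By the second symmetry, the remaining contribution is nonnegative with conditional probability at least $1/2$. □

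**Lemma 7** *In the setting of Theorem 1, if $\delta_t=\|w_t-v\|\le1/4$, then*
$$|q_{t+1}|\le\max\big\{|q_t|-\tfrac14\eta a^2g'(q_t)|g(q_t)|,\ 0.9\,\delta_t\big\}.$$

**Proof.** We omit the index $t$ and assume $q\ne0$, since $q=0$ is fixed by the update. The symmetry of (6) and the identity $(s)_+=s+(-s)_+$ give
$$L=\tfrac14-\tfrac12S(\psi)(1-\delta^2)-U,\qquad U=\mathbb E[\sigma_\psi(y)(-\langle w,x\rangle)_+]\ge0 . \tag{13}$$
In polar coordinates for $y$,
$$\partial_\psi U=\frac{\cos\psi}{2\pi}\sum_\pm\int_0^\infty s^2\mathrm e^{-s^2/2}\,\mathbb E\big[(-\langle w,x\rangle)_+\mid y=s\mathrm e^{\pm\mathrm i\psi}\big]\,\mathrm ds .$$
Since $\langle w,v\rangle>0$, the conditional expectation is at most $s|\langle w,\mathrm iv\rangle|+\sqrt{2/\pi}\,\|w^\perp\|$. Thus
$$0\le\partial_\psi U\le\frac{\cos\psi}\pi\big(2|\langle w,\mathrm iv\rangle|+\|w^\perp\|\big)\le\delta\cos\psi .$$

Substitute $-\partial_\psi L=\frac1\pi(1-\delta^2)\cos^2\psi+\partial_\psi U$ into (9). This gives $|q_{t+1}|=\big||q|-A_1-A_2\big|$, where
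$$\tfrac14\eta a^2g'|g|\le A_1\le\tfrac{\pi^2}{12}\eta a^2|q|\le|q|,\qquad 0\le A_2\le\tfrac{\pi^2}6\eta a^2\delta\le0.9\,\delta .$$
Here we used $\eta a^2\le1/2$. Both $|q|-A_1$ and $A_2$ are nonnegative, so $|q_{t+1}|\le\max\{|q|-A_1,A_2\}$. □

### B.2 Convergence Rate Lemma

The next lemma allows a perturbation, which is needed in Appendix C.

**Lemma 8** *Let $R\ge4$, $\|w_0\|\le R$, and $0\le\nu\le R^{-4}$. Consider a finite or infinite sequence*
$$w_{t+1}=(1-h_t)w_t+h_t\big(M_{\chi_t}(w_t)+\xi_t\big),\qquad h_t\in(0,1),\quad\|\xi_t\|\le\nu,$$
*and put $\tau_t=\sum_{j<t}h_j$. Suppose that $\langle w_0,v\rangle>0$, or that some admissible $e$ and some $k>0$ satisfy*
$$k\Big(\langle w_0,e\rangle-\frac1R\Big)\ge|\langle w_0,v\rangle|,\qquad Q_{\chi_t}\big(\langle e,x\rangle>k\langle v,x\rangle\big)\ge\frac4R\ \text{ whenever }\tau_t\le3\log R . \tag{14}$$
*Then, whenever $\tau_t\ge3\log R$,*
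$$\langle w_t,v\rangle>0,\qquad\|w_t-v\|\le R^2\mathrm e^{-\tau_t/6}+6\nu .$$
*Moreover, if $B\ge2$, $\|w_0\|\le B$, and $\|w_0^\perp\|\ge1/B$, then (14) holds with some $R\ge2B$ depending only on $B$.*

**Proof.** Let $p_t=\langle w_t,v\rangle$ and $\Pi_t=\prod_{j<t}(1-h_j)\le\mathrm e^{-\tau_t}$. Lemma 6(a) gives $\|w_t\|\le R$ for all $t$.

Suppose first that $p_0\le0$, and let $s_t=\langle w_t,e\rangle$. We claim that, as long as $p_0,\dots,p_t\le0$,
$$p_t\ge\Pi_tp_0+\frac{1-\Pi_t}R,\qquad s_t\ge\Pi_ts_0-(1-\Pi_t)\nu . \tag{15}$$
This is clear at $t=0$. If (15) holds and $p_t\le0$, then $\Pi_t\ge(R^2+1)^{-1}>R^{-3}$. Hence $\tau_t<3\log R$ and
$$s_t>\Pi_t(s_0-1/R)\ge\Pi_t|p_0|/k\ge|p_t|/k .$$
By Lemma 6(c), the vector $M_{\chi_t}(w_t)+\xi_t$ has inner product at least $2/R-\nu\ge1/R$ with $v$ and at least $-\nu$ with $e$. This proves (15) at $t+1$.

In either case, the first index $t'$ with $p_{t'}>0$ is no later than the first index with $\tau_t\ge3\log R$. In particular, $\tau_{t'}\le3\log R+1$. From $t'$ onward, Lemma 6(b) keeps $p_t$ positive and gives
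$$\|w_{t+1}-v\|\le(1-h_t/6)\|w_t-v\|+h_t\nu .$$
Iterating and using $(R+1)\sqrt R\,\mathrm e^{1/6}\le R^2$ proves the bound.

For the last claim, take $e=w_0^\perp/\|w_0^\perp\|$ and $k=2B^2$. The first part of (14) holds for every $R\ge2B$. Under $Q_\chi$, the variable $\langle e,x\rangle$ is standard normal and independent of $|y|$, whose density is $s^3\mathrm e^{-s^2/2}/2$. Hence $Q_\chi(\langle e,x\rangle>k|y|)$ is positive and depends only on $B$. Since $|y|\ge\langle v,x\rangle$, the second part holds for large $R$. □

## Appendix C. Proofs of Theorems 2 and 3

Both theorems follow from one statement about slowly decreasing step sizes. The gradient estimates used in its proof are in Subsection C.1. Put $S_*=S(b/2)/2$.

**Lemma 9** *There is $a_0=a_0(b,\varepsilon,g)>0$ such that, for every $a\in(0,a_0]$, there are $\bar\eta,\lambda\in(0,1)$ and $T,C>0$, depending only on $(b,\varepsilon,g,a)$, with the following property. On an event of probability at least $P_d-\varepsilon$, consider any $\eta\in(0,\bar\eta]$ and any schedule with*
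$$\eta_t=\mu_t=\eta\ \text{ for }t\le T/\eta,\qquad(1-\lambda)\eta_t\le\eta_{t+1}\le\eta_t\le\mu_t\le\eta\ \text{ for all }t .$$
*Then, for all $t\ge T/\eta$, we have $|r_t-1|\le1$ and*
$$L_t\le(r_t-1)^2+C\eta_t,\qquad|r_{t+1}-1|\le(1-2S_*\mu_t)|r_t-1|+C\mu_t\eta_t . \tag{16}$$

**Proof.** We first fix the constants that depend on $(b,\varepsilon)$, then take $a$ small, and finally take $\bar\eta$ small in terms of $a$.

Consider the event that $\|w_0\|\le B$, that $1/B\le|\phi_0|\le B$, and that the following holds:

- if $d\ge2$, then $\|w_0^\perp\|\ge1/B$;
- if $d=1$, then $|\langle w_0,\mathrm iv\rangle|\ge1/B$ and the angle between $w_0$ and $v$ is at most $\pi/2+\beta-1/B$.

For $d=1$, this angle is uniform on $[0,\pi]$. Together with Step 4 of Appendix B, this shows that the event has probability at least $P_d-\varepsilon$ for some $B=B(b,\varepsilon)\ge2/b$. Since $\Psi$ is even, we may assume $\phi_0>0$.

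**Step 1: the direction aligns.** Let $\ell=\log(1/a)$ and $t_1=\lceil12\ell/\eta\rceil$. In this step, implied constants do not depend on $a$ or $\eta$.

For $t\le t_1$, the bound $\|G\|\le1$ gives $r_t\le B+\eta t_1=O(\ell)$. Then (10) gives $|q_t-q_0|=O(a^2\ell^3)$. For small $a$, it follows that
$$\frac a{2B}\le q_t\le2aB,\qquad\frac\pi2-\psi_t=O(a^{2/3}),\qquad\cos\psi_t\ge\Big(\frac a{4B}\Big)^{2/3}. \tag{17}$$
Let $\hat w_t=w_t/(2S(\beta))$. By (11),
$$\hat w_{t+1}=\Big(1-\frac\eta2\Big)\hat w_t+\frac\eta2\big(M_\beta(\hat w_t)+\xi_t\big),$$
where
$$\xi_t=\frac{(\frac12-S(\psi_t))w_t+G(w_t,\psi_t)-G(w_t,\frac\pi2)}{S(\beta)} .$$
Lemma 5(b) and (17) give $\|\xi_t\|=O(a^{2/3}\ell)$.

We check that Lemma 8 applies to $\hat w_t$ with some $R=R(b,\varepsilon)$. Note that $2S(b)\le2S(\beta)\le1$. For $d\ge2$, we use the last claim of that lemma. For $d=1$ and $\langle w_0,v\rangle\le0$, choose $e=\pm\mathrm iv$ with $\langle\hat w_0,e\rangle\ge1/B$, and let $k=\tan(\beta-\frac1{2B})$. Since
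$$|\langle\hat w_0,v\rangle|\le\langle\hat w_0,e\rangle\tan(\beta-1/B),$$
the first part of (14) holds for $R\ge2B^2\cot b$. The second holds for large $R$ because
$$Q_\beta\big(\langle e,x\rangle>k\langle v,x\rangle\big)=\frac1{\pi S(\beta)}\int_{\beta-1/(2B)}^\beta\cos^2\alpha\,\mathrm d\alpha\ge\frac{\sin^2b}{\pi B}.$$

As $\eta t_1/2\ge6\ell$, Lemma 8 gives $\|\hat w_{t_1}-v\|\le R^2a+O(a^{2/3}\ell)\le\sqrt a/2$ for small $a$. Hence $\rho_{t_1}\le\sqrt a$ and $S_*\le r_{t_1}\le3/2$.

**Step 2: the phase and the norm approach their targets.** Let $\rho_*\le1$ be the constant of Lemma 11, and put $\omega=\min\{b/4,S_*\rho_*/4\}$. Take $a$ small enough that $\sqrt a\le\omega/2$ and $\psi_{t_1}\ge\pi/2-b/2$. The region
$$\mathcal R=\big\{\rho\le\sqrt a,\ \ S_*\le r\le3/2,\ \ q>0,\ \ \beta-2\omega\le\psi\le\psi_{t_1}\big\}$$
contains the iterate at time $t_1$. We show that it is invariant. Suppose that the iterate at time $t$ lies in $\mathcal R$. Then $S(\psi_t)\ge2S_*$, and Lemma 5(a) gives $S_*\le K\le\frac54S(\psi_t)$.

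*The norm.* The update (3) reads
$$w_{t+1}=\tilde r\,u_t+\eta_t(G-Ku_t),\qquad\tilde r=(1-\mu_tS(\psi_t))r_t+\mu_tK\in\big[S_*,\ \tfrac32-\tfrac12\mu_tS_*\big].$$
The vector $G-Ku_t$ is orthogonal to $u_t$ and has norm at most one. Thus $\tilde r\le r_{t+1}\le\tilde r+\eta_t^2/(2S_*)$. This gives $r_{t+1}\in[S_*,3/2]$ when $\eta\le S_*^2$. Since $|K-S(\psi_t)|\le\rho_t+|\Delta_t|$, it also gives
$$|r_{t+1}-1|\le(1-2S_*\mu_t)|r_t-1|+\mu_t\Big(\rho_t+|\Delta_t|+\frac{\eta_t}{2S_*}\Big). \tag{18}$$

*The direction.* The vector $u_{t+1}$ is the projection of $w_{t+1}/\tilde r$ onto the unit ball. Projection does not increase the distance to $v$, so
$$\rho_{t+1}^2\le\rho_t^2-\frac{2\eta_t}{\tilde r}J+\frac{\eta_t^2}{\tilde r^2}. \tag{19}$$
Lemma 5(c) gives $2J\ge S_*\rho_t^2$. Hence $\rho_{t+1}^2\le a$ when $\eta\le S_*^2a$.

*The phase.* We have $q_t\in[a/(2B),q_b]$, where $q_b>0$ solves $\Psi(q_b)=b/2$. For small $\eta$, (10) places $q_{t+1}$ in $[a/(4B),q_b+1]$. On this interval, $\Psi'$ is continuous and negative. The mean value theorem gives
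$$\Delta_{t+1}=\Delta_t-\eta_tm_t\,\partial_\psi L,\qquad m_t=a^2\Psi'(q_t)\Psi'(\tilde q_t)\in[m_-,m_+], \tag{20}$$
where $\tilde q_t$ lies between $q_t$ and $q_{t+1}$, and $m_\pm>0$ do not depend on $\eta$. Since $|\partial_\psi L|\le3/2$, we may assume $|\Delta_{t+1}-\Delta_t|\le\omega$.

If $|\Delta_t|<\omega$, then $|\Delta_{t+1}|<2\omega$. If $|\Delta_t|\ge\omega$, then Lemma 10 and (17) give, for small $a$,
$$\operatorname{sgn}(\Delta_t)\,\partial_\psi L\ge r_t\cos\psi_t\Big(\frac{S_*\cos\psi_t}\pi-\frac{11a}{\omega^2}\Big)\ge\frac{S_*^2}{2\pi}\Big(\frac a{4B}\Big)^{4/3}.$$
In this case, $\psi_t$ moves toward $\beta$ by at least a constant multiple of $\eta_t$, without passing it. This completes the proof that $\mathcal R$ is invariant.

From now on, implied constants may depend on $a$. After $O(1/\eta)$ steps of size $\eta$, we have $|\Delta_t|\le2\omega$ permanently. For $\eta\le S_*\omega$, the last bracket in (18) is then at most $3\omega$. After $O(1/\eta)$ further steps, $|r_t-1|\le2\omega/S_*$ holds permanently. So there is $t_2=O(1/\eta)$ such that Lemma 11 applies at all $t\ge t_2$.

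**Step 3: the direction and the phase follow the step size.** For $t\ge t_2$, both $\psi_t$ and $\psi_{t+1}$ lie in $[b/2,\pi/2-b/2]$. Thus $m_t/a^2$ has an upper bound depending only on $(b,g)$. For small $a$, we obtain $m_t\le1/2\le1/\tilde r$.

Let $\Phi_t=(\rho_t^2+\Delta_t^2)^{1/2}$. Since $J\ge0$, Eqs. (19) and (20) and Lemma 11 give
$$\Phi_{t+1}^2\le\Phi_t^2-2\eta_tm_t(J+\Delta_t\partial_\psi L)+C'\eta_t^2\le\Phi_t^2-c'\eta_t\Phi_t+C'\eta_t^2, \tag{21}$$
where $c'=2m_-c_*$ and $C'=S_*^{-2}+1$. Set $\Lambda=\max\{c',2C'/c'\}$ and $\lambda=c'/(4\Lambda)$.

1. If $\Phi_t>\Lambda\eta_t$, then (21) gives $\Phi_{t+1}^2\le\Phi_t^2-c'\eta_t\Phi_t/2$. Hence $\Phi_{t+1}\le\Phi_t-c'\eta_t/4$.
2. If $\Phi_t\le\Lambda\eta_t$, then the convex quadratic in (21) is at most its value at $\Lambda\eta_t$, because $\Lambda\ge c'$. Hence
$$\Phi_{t+1}^2\le(\Lambda^2-c'\Lambda/2)\eta_t^2\le\Lambda^2(1-\lambda)^2\eta_t^2\le\Lambda^2\eta_{t+1}^2 .$$

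The second case is therefore reached at some $t_3=O(1/\eta)$ and then persists. Choose $T$ so that $t_3\le T/\eta$, which justifies using steps of size $\eta$ in the counts above.

For $t\ge T/\eta$, we have $\rho_t+|\Delta_t|\le2\Lambda\eta_t$. The bounds (16) follow from (18) and
$$L=\tfrac12S(\psi)(r-1)^2+r(S(\psi)-K)+\tfrac12(S(\beta)-S(\psi))\le\tfrac14(r-1)^2+2(\rho+|\Delta|).\qquad\square$$

By increasing $T$ and decreasing $\bar\eta$, we may assume $T\ge\max\{1/\lambda,1/S_*\}$ and $2S_*\bar\eta\le\lambda/2$. Write $E_t=|r_t-1|$.

**Proof of Theorem 2.** Take $\eta=c_1$. The first schedule is constant for $t\le T/\eta$. Whenever it decreases, we have $t+1>1/\lambda$ and $\eta_{t+1}/\eta_t\ge t/(t+1)\ge1-\lambda$. So Lemma 9 applies. For $t\ge c_2/c_1$, it gives
$$E_{t+1}\le(1-2/t)E_t+Cc_2^2/t^2 .$$
Let $A=\max\{Cc_2^2,\lceil c_2/c_1\rceil\}$. Induction gives $E_t\le A/t$, since $(t-1)/t^2\le1/(t+1)$. The first statement follows from (16).

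The second schedule also satisfies Lemma 9. By (16),
$$E_n\le E_{\lceil n/2\rceil}+C\sum_{t\ge\lceil n/2\rceil}\eta_t^2=O(1/n).$$
Since $\eta_n$ is exponentially small in $n$, we conclude that $L_n=O(n^{-2})$. □

**Proof of Theorem 3.** For $t\ge t_0$, Lemma 9 gives
$$E_{t+1}\le(1-2S_*\eta)E_t+C\eta^2(1-\lambda)^{t-t_0}.$$
We have $(1-\lambda)/(1-2S_*\eta)\le1-\lambda/2$. Summing a geometric series therefore gives $E_t=O\big((1-2S_*\eta)^{t-t_0}\big)$. The same bound holds for $\eta_t$, and hence for $L_t$ by (16). Since $\eta t_0\le T+1$, the theorem follows with $c=2S_*$. □

### C.1 Optimization Behaviors

The first lemma determines the sign of the phase gradient when the direction is accurate.

**Lemma 10** *If $\Delta\ne0$ and $0<r<2$, then*
$$\operatorname{sgn}(\Delta)\,\partial_\psi L\ge r\cos\psi\Big(\frac{\min\{r,2-r\}\cos\psi}\pi-\frac{11\rho^2}{\Delta^2}\Big).$$

**Proof.** We first show that, for every $\gamma$,
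$$|D-S'(\psi)\mathbb I(\Delta<0)|\le\gamma^2\cos\psi/\Delta^2 .$$
For nested $\gamma$, this follows from Lemma 4(a), $1-\cos\gamma\le\gamma^2/2$, and $\Delta^2<\pi$. Otherwise, $|\gamma|>|\Delta|$ and both terms on the left lie in $[0,\cos\psi]$.

Lemma 5(d) now gives
$$|\partial_\psi K-S'(\psi)\mathbb I(\Delta<0)|\le(\pi^2+1)\rho^2\cos\psi/\Delta^2 .$$
Substituting into (5) and using $\pi^2+1<11$ proves the claim. □

The second lemma shows that the loss is sharp in the direction and the phase jointly.

**Lemma 11** *There are $\rho_*\in(0,1]$ and $c_*>0$, depending only on $b$, such that $\max\{\rho,|\Delta|,|r-1|\}\le\rho_*$ implies*
$$J+\Delta\,\partial_\psi L\ge c_*(\rho+|\Delta|).$$

**Proof.** Let $\kappa=\frac1\pi\cos^2\beta\ge\frac1\pi\sin^2b$. Implied constants depend only on $b$. For every $\gamma$,
$$N-\Gamma\ge\kappa|\gamma|\,\mathbb I(|\gamma|>|\Delta|)-O(\gamma^2),$$
$$\Delta\big(\tfrac1\pi\cos^2\psi-D\big)=\kappa|\Delta|\,\mathbb I(|\gamma|\le|\Delta|)+O(\gamma^2+\Delta^2).$$
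We check both relations in each regime using Lemma 4.

1. For nested $\gamma$, we have $N\ge\Gamma$ and $D=2\kappa\,\mathbb I(\Delta<0)+O(|\Delta|)$.
2. For crossing $\gamma$, we have $|\Delta|<|\gamma|$. Thus $D=\kappa+O(|\gamma|)$, and the bracket in Lemma 4(b) equals $2\pi\kappa+O(|\gamma|)$.
3. For disjoint $\gamma$, we have $|\gamma|\ge b$, so every bounded term is $O(\gamma^2)$.

By (5) and Lemma 5(d),
$$\partial_\psi L=\tfrac1\pi\cos^2\psi-\mathbb E^*D+O(|r-1|+\rho^2).$$
Taking $\mathbb E^*$ of the two relations and using Lemma 5(c) and (d), we obtain
$$J+\Delta\,\partial_\psi L\ge\kappa\,\mathbb E^*\max\{|\gamma|,|\Delta|\}-O\big(\rho_*(\rho+|\Delta|)\big). \tag{22}$$

It remains to bound $\mathbb E^*|\gamma|$ from below. Let $\zeta=z_u/y$. We have
$$\operatorname{Im}(z_u\overline y)=\langle u,\mathrm iv\rangle|y|^2+\|u^\perp\|\,|y|\,Z,$$
where $Z$ is standard normal and independent of $y$. For real $s$ and $s'\ge0$, symmetry and convexity give $\mathbb E|s+s'Z|\ge\max\{|s|,s'\mathbb E|Z|\}$. Since $\mathbb E|y|\,\mathbb E|Z|=1$, it follows that
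$$\mathbb E^*|\operatorname{Im}\zeta|=\tfrac12\mathbb E|\operatorname{Im}(z_u\overline y)|\ge\max\big\{|\langle u,\mathrm iv\rangle|,\ \tfrac12\|u^\perp\|\big\}\ge\rho/3 .$$
The last step uses $\langle u,\mathrm iv\rangle^2+\|u^\perp\|^2=\rho^2(1-\rho^2/4)\ge3\rho^2/4$.

On the other hand, $|\operatorname{Im}\zeta|\le|\zeta||\gamma|\le|\gamma|+\pi|\zeta-1|^2$. Thus $\mathbb E^*|\gamma|\ge\rho/3-\pi\rho^2$. The right side of (22) is therefore at least $(\kappa/6-O(\rho_*))(\rho+|\Delta|)$. Choosing $\rho_*$ small proves the lemma. □

## References

A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. In *International Conference on Machine Learning*, 2017.

D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. *arXiv:1803.02461*, 2018.

J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13:329–347, 1977.

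N. Guberman. On complex valued convolutional neural networks. *arXiv:1602.09046*, 2016.

J. Kohler, H. Daneshmand, A. Lucchi, M. Zhou, K. Neymeyr, and T. Hofmann. Exponential convergence rates for batch normalization: The power of length-direction decoupling in non-convex optimization. In *International Conference on Artificial Intelligence and Statistics*, 2019.

C. Lee, H. Hasegawa, and S. Gao. Complex-valued neural networks: A comprehensive survey. *IEEE/CAA Journal of Automatica Sinica*, 9(8):1406–1426, 2022.

T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. In *Advances in Neural Information Processing Systems 29*, 2016.

C. Trabelsi et al. Deep complex networks. In *International Conference on Learning Representations*, 2018.

F. Voigtlaender. The universal approximation theorem for complex-valued neural networks. *Applied and Computational Harmonic Analysis*, 64:33–61, 2023.

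J.-H. Wu, S.-Q. Zhang, Y. Jiang, and Z.-H. Zhou. Complex-valued neurons can learn more but slower than real-valued neurons via gradient descent. In *Advances in Neural Information Processing Systems 36*, pages 23714–23747, 2023.

J.-H. Wu, S.-Q. Zhang, Y. Jiang, and Z.-H. Zhou. Reparameterized complex-valued neurons can efficiently learn more than real-valued neurons via gradient descent. *Journal of Machine Learning Research*, 27(38):1–51, 2026.

G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. In *Conference on Learning Theory*, pages 3756–3786, 2020.
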